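# The Exponent 2d+1 Is Optimal for Pure Dynamic Programs and Linear Programs in Fixed-Center Explainable Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Given data and $k$ centers in $\mathbb R^d$, with $N$ points in total, a dynamic program over axis-aligned boxes finds an optimal threshold tree. Kulkarni's Algorithmist report asks whether a better choice of states can reduce its $N^{O(d)}$ cost. We determine the worst-case exponent in two models, for $k$-medians and $k$-means and every fixed $d\ge2$, with no complexity assumption.

Pure dynamic programs, which use minima and nonnegative linear combinations, need $N^{2d+1}/\operatorname{polylog}N$ minima. Exact linear programs need $N^{2d+1-\varepsilon}$ inequalities for every $\varepsilon>0$. Both bounds allow the program to be tailored to the coordinate order of the input, and the box recurrence achieves $O(N^{2d+1})$ in both models.

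The bounds do not extend to all algorithms. For polynomially bounded integer coordinates, we use recent subcubic min-plus multiplication to obtain time $O(N^{2d+0.997})$.

## 1 Introduction

An explainable clustering assigns points to centers by a decision tree that inspects one coordinate at each node [DFMR20]. Most work on this model bounds the loss relative to unrestricted clustering. Less is known about the cost of finding the best tree.

Appendix F of [Kul26] finds the best tree for given centers in time $O(dN^{2d+2})$, using one state for each canonical box. It observes that there can be $\Theta(N^{2d})$ boxes, and asks whether a sharper notion of reachable state would help. Counting boxes cannot settle this, because a better program might discard most of them or use unrelated states.

### 1.1 Our Results

> **Key findings** (fixed $d\ge2$, fixed centers, either objective)
>
> - Pure dynamic programs need $N^{2d+1}/\operatorname{polylog}N$ minima, already with polylogarithmically many centers. A constant number of centers, depending on $d$ and $\varepsilon$, forces $N^{2d+1-\varepsilon}$ (Theorem 5.2).
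> - Exact linear programs need $N^{2d+1-\varepsilon}$ inequalities (Theorem 6.2).
> - The exponent is tight in both models (Proposition 2.3). In the plane it is $5$.
> - An algorithm outside these models has a smaller exponent on polynomially bounded integer inputs (Theorem 7.1).

Both lower bounds come from one construction. Each of the $2d$ faces of a box stores about $\log_2N$ bits in its position, and a cut through the box stores one further block of bits. Nested boxes copy these blocks inward and let them interact. Choosing a tree then amounts to optimizing over about $(2d+1)\log_2N$ Boolean variables.

**Scope and positioning.** The lower bounds concern exact optimization, and data points may repeat. The dynamic-programming bound extends to $k$-medians with free centers. We do not prove it for $k$-means with free centers.

## 2 Model and prior work

Fix $d\ge2$ and $q\in\{1,2\}$. Hidden constants may depend on $d$. An instance is a list $\mathcal X$ of points and a set $\mathcal U$ of $k$ distinct centers, with $N=|\mathcal X|+k$. Put $c(x,\mu)=\|x-\mu\|_q^q$.

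A threshold tree has tests of the form $x_i\le\theta$. It is *valid* if each leaf region contains exactly one center. Every point pays its cost to the center in its leaf, and $\mathrm{OPT}$ is the least total cost of a valid tree.

An *order type* is the set of instances that share a given ordering, including ties, of the $N$ coordinates on each axis. It determines which assignments valid trees can produce. On an order type, each $c(x,\mu)$ is a polynomial in the coordinates.

**Definition 2.1 (Pure dynamic program).** A pure dynamic program for an order type is a circuit that outputs $\mathrm{OPT}$ on all its instances. The sources are arbitrary differentiable functions on the order type. Each gate computes $\min(f,g)$, or $\lambda f+\lambda'g$ with constants $\lambda,\lambda'\ge0$. Only minimum gates are counted.

**Definition 2.2 (Exact linear program).** An exact linear program for an order type is a fixed system of linear constraints on variables $z_{x,\mu}$ and any auxiliary variables, with two properties:

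- The indicator vector of each valid tree's assignment extends to a solution.
- The minimum of $\sum c(x,\mu)z_{x,\mu}$ equals $\mathrm{OPT}$ on every instance of the order type.

Its size is the number of inequalities.

On each axis, take $\pm\infty$ and the midpoints between consecutive distinct coordinates. A *canonical box* has these values as endpoints. For a box $B$ with one center, let $F(B)$ be its leaf cost. For a box with several centers, let

$$F(B)=\min\,\{F(B')+F(B'')\},\tag{1}$$

over splits into two canonical boxes that both contain a center. Then $F(\mathbb R^d)=\mathrm{OPT}$ [Kul26, Appendix F].

**Proposition 2.3 (Upper bounds).** Every order type has a pure dynamic program with $O(N^{2d+1})$ minima and an exact linear program of size $O(N^{2d+1})$.

*Proof.* Recurrence (1) has $O(N^{2d+1})$ splits, which gives the first claim.

For the second, use the flow formulation of [MRC90], with one nonnegative variable per split. The inflow of the root is $1$. The inflow of any other box is the sum over splits that create it. Require outflow to equal inflow at boxes with several centers. Let $z_{x,\mu}$ be the total inflow of boxes that contain $x$ and have $\mu$ as their only center.

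Every valid tree gives a solution. Conversely, given a solution, choose splits top-down with probabilities proportional to their flows. Each box then occurs with probability equal to its inflow, so $z$ is an average of tree assignments. ∎

The closest lower bounds are conditional on the Exponential Time Hypothesis (ETH). Bandyapadhyay et al. [BFG+21] solve the free-center problem in time $N^{2d}(dN)^{O(1)}$, and exclude time $f(k)N^{o(k)}$ in unbounded dimension. Kobourov et al. [KLM+22] find smallest consistent decision trees in time $O(dN^{2d+1})$, and exclude time $f(d)N^{o(d/\log d)}$. Neither lower bound determines an exponent in a fixed dimension. Moreover, ETH was reported refuted in late 2026 (see [MIT26]).

Min-plus circuits are the usual model of pure dynamic programming [Juk15], and scalar gates are studied in [HS26]. We know of no earlier lower bound for explainable clustering in either of our models. Dividing Boolean variables into enumerated blocks follows Williams [Wil05]. Other borrowed ideas are credited where they are used.

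## 3 Rigid templates and probes

We first force the shape of the tree while leaving each threshold free to move slightly.

For $g\in[L]^d$, where $L\ge2$, define the centers

$$\mu_g=g+\tfrac1{10}\sigma(g)\mathbf 1,\qquad \sigma(g)=(-1)^{g_1+\dots+g_d}.$$

A *template* is a valid tree for these centers whose thresholds lie in $\mathbb Z+\frac12$. A node *separates* two grid points if their centers part ways there. The grid points below any node form a subgrid, so every internal node separates some edge $(g,g+e_i)$.

Fix $0<\xi\le1/100$. Give each internal node $v$ a *window* $[\underline\theta_v,\overline\theta_v]$ of positive length, lying within $\xi$ of its threshold. Choose the windows pairwise disjoint. A *setting* replaces each threshold by some $\theta_v\in[\underline\theta_v,\overline\theta_v)$. In a setting, the region of $\mu_g$ is cut out by the nodes that separate $g$ from its grid neighbors. All other tests on its path are farther away and redundant.

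For each edge $(g,g+e_i)$, separated by $v$, create two *anchors*:

- the point $\mu_g$ with coordinate $i$ changed to $\underline\theta_v$, owned by $\mu_g$;
- the point $\mu_{g+e_i}$ with coordinate $i$ changed to $\overline\theta_v$, owned by $\mu_{g+e_i}$.

Every setting sends all anchors to their owners.

**Lemma 3.1 (Rigidity).** An anchor costs at least $1/100$ more at any other center than at its owner. A valid tree that sends all anchors to their owners has the same leaf regions as some setting.

*Proof.* On axis $i$, both centers of the edge are at the same distance $\delta\in\{0.4,0.6\}$ from $g_i+\frac12$. The anchor costs at most $(\delta+\xi)^q$ at its owner. It costs at least $(\delta-\xi)^q+0.2^q$ at the other center of the edge, and at least $0.8^q$ at every remaining center. The gap is at least $0.016$.

Now let $T$ send all anchors to their owners. Take an edge $(g,g+e_i)$ that the template separates at $v$. The node of $T$ that separates this edge must separate the two groups formed by each center and its anchors. On an axis $j\ne i$, the intervals spanned by the two groups share $g_j+0.3$ or $g_j-0.3$. So this node tests axis $i$, and its threshold lies in $[\underline\theta_v,\overline\theta_v)$.

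There are $k-1$ disjoint windows, and $T$ has $k-1$ internal nodes. Hence each window contains the threshold of exactly one node of $T$. These thresholds define a setting. Each leaf region of $T$ is contained in the corresponding region of this setting. Both families partition $\mathbb R^d$, so they coincide. ∎

Place $M_v-1$ distinct *marks* in the interior of the window of $v$, numbered in increasing order. The *position* $s_v\in\{0,\dots,M_v-1\}$ is the number of marks at or below $\theta_v$. Write $y_{v,t}=\mathbb 1[s_v\ge t]$, so that $y_{v,0}=1$ and $y_{v,M_v}=0$. Any function of the position can be written as

$$f(s_v)=f(0)+\sum_{t=1}^{M_v-1}\bigl(f(t)-f(t-1)\bigr)y_{v,t}.\tag{2}$$

A group of points *realizes* a function of the $y_{v,t}$ if its cost in every setting equals that function plus a constant.

Let $v$ and $u$ have different axes $i$ and $j$. We say that $v$ *ends on $u$ at $g$* if $v$ separates $g$ from $g+e_i$ and, for some $\tau=\pm1$, the node $u$ separates each of these two points from its translate by $\tau e_j$.

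**Lemma 3.2 (Probes).** Let $t$ index a mark of $v$.

(a) For $|\alpha|\le1/100$, one point realizes $\alpha y_{v,t}$. Exactly one of its coordinates depends on $\alpha$. That coordinate is affine in $\alpha$ and stays within $0.1$ of an integer. Hence $O(1+|\alpha|)$ points suffice for any $\alpha$.

(b) If $v$ ends on $u$ at $g$, and $t'$ indexes a mark of $u$, then $O(1)$ points realize
$$\bigl(-\sigma(g)/5+\eta\bigr)\,y_{u,t'}\,y_{v,t}\quad\text{for some }|\eta|\le3\xi.$$

Each point used has cost $O(1)$ in every setting.

*Proof.* Let $v$ separate $(g,g+e_i)$. For $x=g+e_i/2+z$ with $|z_i|\le\xi$, direct calculation gives

$$D(x):=c(x,\mu_g)-c(x,\mu_{g+e_i})=\begin{cases}2z_i-2\sigma(g)\sum_{j\ne i}\operatorname{clip}(z_j),&q=1,\\[2pt]2z_i-\frac25\sigma(g)\sum_jz_j,&q=2,\end{cases}$$

where $\operatorname{clip}$ truncates to $[-0.1,0.1]$.

(a) Put $x_i$ at mark $t$. Choose one axis $j\ne i$, and set the remaining entries of $z$ to zero. The equation $D(x)=\alpha$ has a solution with $|z_j|\le0.085$, and this solution is affine in $\alpha$. The point costs $c(x,\mu_{g+e_i})+\alpha y_{v,t}$.

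(b) Put $x_i$ and $x_j$ at the two marks, and take the other coordinates from $g$. Let $\chi$ indicate that $x$ lies on the same side of $u$ as $g$. Thus $\chi=y_{u,t'}$ if $\tau=1$, and $\chi=1-y_{u,t'}$ otherwise.

If $\chi=1$, the point costs $c(x,\mu_{g+e_i})+D(x)y_{v,t}$. If $\chi=0$, it goes to an endpoint of the translated edge. The node separating that edge lies in the other subtree of $u$, so it is not $v$ and its window avoids $x_i$. The endpoint therefore does not depend on the setting.

So the coefficient of $y_{u,t'}y_{v,t}$ is $\tau D(x)$. Since $|z_j-\tau/2|\le\xi$, this is within $3\xi$ of $-\sigma(g)/5$. The linear coefficients are $O(1)$, and part (a) cancels them. ∎

## 4 Embedding Boolean optimization

Let $I_0,\dots,I_{2d}$ be disjoint blocks of $n$ Boolean variables each, and put $r=(2d+1)n$. A *scope* is a set of variables that is disjoint from at least one of $I_0,I_1,I_2$.

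Fix $m\ge1$ scopes $S_1,\dots,S_m$, each of size at most $h$. For real tables $w=(w_1,\dots,w_m)$, define

$$\Psi_w(a)=\sum_{j=1}^m w_j(a|_{S_j}),\qquad a\in\{0,1\}^r.$$

A *layout* is a threshold tree in which each test splits its region into two full-dimensional boxes. We call its internal nodes *cuts*. Two cuts *touch* if their axes differ and one is an ancestor that supplies a facet of the other's region.

Each cut $v$ will carry an ordered list $V_v$ of variables and its own assignment to that list. A *tie* $(u,v,S)$ joins two touching cuts, where $S\subseteq V_u$ and $S$ is a prefix of $V_v$. It requires their assignments to agree on $S$.

**Lemma 4.1 (Nested frames).** There is a layout with $O(m)$ cuts and ties, and lists of length at most $n+h$, such that:

- every block and every scope is contained in some list;
- the local assignments satisfy all ties exactly when they are restrictions of a single $a\in\{0,1\}^r$.

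*Proof.* A *frame* is a bounded leaf region whose $2d$ bounding cuts are associated with $2d$ distinct blocks, each list containing its block.

Suppose a scope $S$ lies within the blocks of a frame. We *process* $S$ by treating the $2d$ sides in turn. Let $u$ be the cut on the current side, with block $I$.

1. Split the frame by a cut $u'$ parallel to $u$. Its list is $S$ followed by $I\setminus S$. The part away from $u$ becomes the new frame.
2. Split the slab between $u$ and $u'$ by a cut $v$ on another axis, with list $I$.
3. Add the ties $(u,v,I)$ and $(u',v,I)$.

Any two new bounding cuts with different axes touch, since the earlier one bounds the region of the later one. Tie all such pairs on $S$. Because $d\ge2$, these ties connect all $2d$ new bounding cuts.

Suppose the old bounding cuts agree with $a$. Step 3 forces each new cut to agree with $a$ on its block. Every variable of $S$ lies in one of these blocks, so the ties on $S$ force agreement on $S$ as well. Conversely, restrictions of $a$ satisfy all these ties.

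Begin with a frame whose lists are $I_1,\dots,I_{2d}$, with $I_1$ and $I_2$ on opposite sides. Process all scopes that miss $I_0$. Then split the frame by a cut parallel to those two sides, with list $I_0$. One resulting frame has every block except $I_1$, and the other has every block except $I_2$. Process the remaining scopes in these two frames. ∎

Ties will require products of both signs, whereas Lemma 3.2(b) supplies one sign at each location. We obtain both by doubling every cut.

**Lemma 4.2 (Walls).** A layout with $\ell$ cuts yields a template with $L=4\ell+3$ that has three nodes $v^-,v^\circ,v^+$ for each cut $v$, with these properties:

1. The node $v^\circ$ ends on both $v^-$ and $v^+$ at a point $g$ with $\sigma(g)=1$.
2. If $v$ touches its ancestor $u$, then $v^-$ and $v^+$ end on the same node of $\{u^-,u^+\}$, at points with opposite values of $\sigma$.

*Proof.* Replace the thresholds on each axis by values in $\{4,8,\dots,4\ell\}$, preserving their order. Replace a cut $v$ with test $x_i\le p$ by a node $v^-$ with threshold $p-\frac12$, whose right child $v^+$ has threshold $p+\frac12$. Attach the original subtrees on the two outer sides. Each layout region becomes a subgrid with at least three points along every axis.

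Between $v^-$ and $v^+$ lies the layer $g_i=p$. Along another axis $j$ it has two consecutive edges, so it has an edge $(g,g+e_j)$ with $\sigma(g)=1$. Let $v^\circ$ split the layer across this edge. This gives property 1. Complete the tree arbitrarily to a template.

For property 2, choose $g$ in the subgrid of $v$, adjacent to the layer of $u$, with $g_i=p-1$. Then $v^-$ and $v^+$ end on the facing side of that layer at $g$ and $g+e_i$, respectively. ∎

**Theorem 4.3 (Embedding).** There are centers $\mathcal U$, data $\mathcal X(w)$ with coordinates affine in $w$, valid trees $T_a$ for $a\in\{0,1\}^r$, and a polynomial $\kappa$, with

$$k=O(m^d),\qquad 2^n\le N=O(m^{d+1}2^{n+h}),$$

such that the following hold for all $w$ near $0$.

1. The order type and the assignment made by each $T_a$ do not depend on $w$.
2. The cost of $T_a$ is $\kappa(w)+\Psi_w(a)$.
3. $\mathrm{OPT}=\kappa(w)+\min_a\Psi_w(a)$.

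*Proof.* Apply Lemmas 4.1 and 4.2, and put $M=2^{n+h}$. Give each of $v^-,v^\circ,v^+$ exactly $2^{|V_v|}$ positions, identified lexicographically with the assignments to $V_v$. Other nodes get no marks. Call a setting *coherent* if the three positions agree for every cut and all ties hold. For each $a$, fix a coherent setting $T_a$ that represents it.

*Step 1: a polynomial for the ties.* Consider a tie $(u,v,S)$ and a position $s$ of $u$. Since $S$ is a prefix of $V_v$, the compatible positions of $v$ form an interval $[\lambda(s),\lambda'(s))$. The indicator that the tie fails is

$$1-\sum_s(y_{u,s}-y_{u,s+1})(y_{v,\lambda(s)}-y_{v,\lambda'(s)}).$$

Let $P$ be the sum of these indicators, expanded without collecting terms. It has $O(mM)$ monomials, each with coefficient $\pm1$. Let $\nu_{v,t}$ count the monomials that contain $y_{v,t}$.

*Step 2: transfer to the template.* In each quadratic monomial, replace the two cuts by the wall nodes from Lemma 4.2(2) whose probe has the required sign. In each linear monomial, replace $v$ by $v^\circ$. Then add

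$$\sum_{v,t}(1+\nu_{v,t})\Bigl[(y_{v^-,t}-y_{v^\circ,t})^2+(y_{v^+,t}-y_{v^\circ,t})^2\Bigr],$$

and call the result $\widetilde P$.

A transferred monomial differs by at most $1$ from its value at the nodes $v^\circ$. It differs only if it contains a variable whose three copies disagree. Hence

$$\widetilde P\ \ge\ P(y^\circ)+\#\{(v,t):\text{the three copies of }y_{v,t}\text{ disagree}\}.$$

So $\widetilde P\ge1$ on incoherent settings, while $\widetilde P=0$ on coherent ones.

Using $y^2=y$, expand $\widetilde P$ into $Z=O(mM)$ monomials with coefficients $\pm1$. The products that come from the squares are negative, and Lemma 4.2(1) supplies probes of that sign. Set $\xi=1/(100Z)$. By Lemma 3.2, $O(Z)$ points realize $\widetilde P/5+E$, where $E$ is a sum of at most $Z$ products with coefficients of magnitude at most $3\xi$.

*Step 3: exact cancellation.* On coherent settings, each product in $E$ is a $0/1$ function of the position of one cut. This is immediate for products from the squares. For a product from a tie $(u,v,S)$, the factor belonging to $v$ depends only on the prefix $S$, which the position of $u$ determines.

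Thus $E=\sum_vf_v(s_{v^\circ})$ on coherent settings, where $\sum_v\|f_v\|_\infty\le3\xi Z$. Realize $-\sum_vf_v$ using (2). Up to a common constant, coherent settings now cost exactly $0$. All other settings cost at least $1/5-6\xi Z>1/10$.

*Step 4: the objective.* Regard each $w_j$ as a function of $s_{v^\circ}$, for a cut $v$ whose list contains $S_j$. By (2), the sum of these functions has coefficients $\alpha_{v,t}(w)$ that are linear in $w$. Realize each coefficient by two points, with coefficients $\beta_{v,t}+\alpha_{v,t}(w)$ and $-\beta_{v,t}$.

Choose the $\beta_{v,t}\in(0,1/200)$ generically. At $w=0$, each moving coordinate then differs from all other coordinates on its axis, and it is far from every window. This gives statement 1. Collecting the additive constants in $\kappa(w)$ gives statement 2. For small $w$, the gap from Step 3 ensures that the best setting is coherent.

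*Step 5: excluding other trees.* The probes cost $O(mM)$ in total in any setting. Include $CmM$ copies of every anchor, for a large constant $C$, and add their cost at their owners to $\kappa$. By Lemma 3.1, a tree that misroutes an anchor costs more than every setting, and every other valid tree is equivalent to a setting. This proves statement 3.

Finally, $k=L^d=O(m^d)$ and $N=O(kmM)$. Some node has at least $2^n-1$ marks, each with a probe, so $N\ge2^n$. ∎

## 5 The lower bound for pure dynamic programs

The next lemma is a convex-geometric form of Schnorr's gate-elimination argument [Sch76]. See [HY21] for related polytope arguments.

**Lemma 5.1 (Gate elimination).** Let $V$ be the vertex set of a polytope $P$ in which every two vertices span an edge. Suppose a circuit with differentiable sources and the gates of Definition 2.1 computes $\min_{v\in V}\langle v,w\rangle$ near $w=0$. Then it has at least $|V|-1$ minimum gates.

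*Proof.* Replace the function at every gate by its one-sided directional derivative at $0$. Sources become linear. A minimum gate remains a minimum if its inputs tie at $0$, and otherwise becomes a wire. We may therefore assume that the sources are linear and that the circuit is correct for all $w$.

A *choice* selects one input at each minimum gate. It turns the output into a linear function $\langle p,w\rangle$, and we say that it *produces* $p$. By monotonicity, this function is everywhere at least the true output, so $p\in P$. Every vertex is produced: take $w$ uniquely minimized there, and always select the smaller input.

We show by induction that a circuit with $s$ minima, all of whose choices produce points of $P$, produces at most $s+1$ vertices. The case $s=0$ is clear.

Otherwise, take a first minimum gate in topological order. Its inputs are linear functions $\ell_1,\ell_2$. Switching from $\ell_1$ to $\ell_2$ moves the produced point by a nonnegative multiple of $\Delta=\ell_2-\ell_1$. Let $V_j$ be the set of produced vertices that require the selection $\ell_j$.

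If $u\in V_1$ and $v\in V_2$, then $\Delta\ne0$, and $u+\lambda\Delta$ and $v-\lambda'\Delta$ lie in $P$ for some $\lambda,\lambda'>0$. A strict convex combination of these two points lies on the edge $[u,v]$. Both points therefore lie on this edge, so $v-u$ is parallel to $\Delta$.

No three vertices are collinear, so either $V_1=\emptyset$ or $|V_2|\le1$. We can thus fix this gate's selection while losing at most one vertex, and apply induction. ∎

**Theorem 5.2 (Pure dynamic programs).** Fix $d\ge2$ and $q\in\{1,2\}$. For arbitrarily large $N$, there is an order type with $k=O(\log^{2d}N)$ on which every pure dynamic program uses

$$\Omega\!\left(N^{2d+1}\big/(\log N)^{(2d+1)(2d+2)}\right)$$

minima. For every $\varepsilon>0$, there are also arbitrarily large order types with $k=O_\varepsilon(1)$ that require $N^{2d+1-\varepsilon}$ minima.

*Proof.* Divide each block into $p$ equal pieces, and take all unions of two pieces as scopes. Each meets at most two blocks, so it misses one of $I_0,I_1,I_2$. Here $m=O(p^2)$ and $h=2n/p$.

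Write $\Psi_w(a)=\langle v_a,w\rangle$. Every quadratic polynomial on $\{0,1\}^r$ has the form $\Psi_w$. In particular, so does the product of the Hamming distances to $a$ and to $a'$, which is nonnegative and vanishes only at those points. Hence the $v_a$ are distinct vertices, and any two span an edge. This is the familiar adjacency property of the Boolean quadric polytope [Pad89].

Restrict the program to the instances of Theorem 4.3, and add the source $-\kappa(w)$ to its output. Lemma 5.1 gives at least $2^{(2d+1)n}-1$ minima, while

$$k=O(p^{2d}),\qquad 2^n\le N=O\bigl(p^{2d+2}\,2^{(1+2/p)n}\bigr).$$

Take $p=n$ for the first claim, and a large constant $p$ for the second. ∎

**Corollary 5.3 (Pruning).** Any rule that discards boxes from (1) based on the order type, and always preserves the optimum, keeps $N^{2d}/\operatorname{polylog}N$ boxes in the worst case.

*Proof.* Each retained box uses $O(N)$ minima. ∎

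**Corollary 5.4 (Free centers).** Theorem 5.2 also holds for explainable $k$-medians in which each of the $k$ leaves chooses its own center.

*Proof.* Add $CN$ data points at each $\mu_g$, for a large constant $C$. A setting costs $O(N)$, whereas a leaf containing two of the $\mu_g$ costs at least $0.8CN$. An optimal tree therefore has exactly one $\mu_g$ in each leaf. Its copies form a majority there, so it is a median, and the optimum is unchanged.

The number of points grows by a factor $O(k)$. This preserves the second bound of Theorem 5.2, and preserves the first with a larger power of $\log N$. ∎

## 6 The lower bound for linear programs

The nonnegative rank $\operatorname{rank}_+G$ is the least number of nonnegative rank-one matrices that sum to $G$. We use two published facts.

- If a linear program has $s$ inequalities, then any matrix of slacks of valid inequalities at feasible points has nonnegative rank at most $s+1$ [Yan91].
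- If $G\ge0$, and the entries of a real matrix $W'$ sum to at most $\alpha>0$ on every submatrix, then $\operatorname{rank}_+G\ge\langle W',G\rangle/(\alpha\|G\|_\infty)$. This is Fiorini's hyperplane separation bound (see [Rot17]).

Kwan, Sauermann and Zhao [KSZ22] obtain nearly full nonnegative rank from a low-degree polynomial in an inner product, using an intersection theorem of Sgall [Sga99]. Our polynomial must meet an extra requirement: no monomial may meet all of $I_0,I_1,I_2$. For this we prove a robust three-part variant of Sgall's induction.

Put $J_0=I_0$, $J_1=I_1$ and $J_2=I_2\cup\dots\cup I_{2d}$. For an even integer $Q$ and $a,b\in\{0,1\}^r$, define $t(a,b)\in\mathbb Z_Q^3$ by $t_i=\sum_{j\in J_i}a_jb_j$. Define $W:\mathbb Z_Q^3\to\mathbb R$ by $W(0)=1$ and $W(\frac Q2e_i)=-1$ for $i=0,1,2$, with $W=0$ elsewhere. Let $\mathrm H$ denote binary entropy.

**Lemma 6.1 (Rectangle bound).** For every even $Q$ and $\eta>0$, there is $K\ge2$ such that, for all $r$ and all $A,B\subseteq\{0,1\}^r$,

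$$\sum_{a\in A,\,b\in B}W(t(a,b))\le(2+\eta)^{r/K}\,(|A||B|)^{1-1/K}.$$

*Proof.* We allow any partition of the coordinates into $J_0,J_1,J_2$. Define a vector indexed by $s\in\mathbb Z_Q^3$:

$$\phi_{A,b}(s)=\max\Bigl\{0,\ \sum_{a\in A}W(t(a,b)-s)\Bigr\}.$$

If $\phi_{A,b}(s)>0$, then more elements of $A$ have value $s$ than have value $s+\frac Q2e_i$. Hence $\phi_{A,b}(s+\frac Q2e_i)=0$.

Let $R_i$ denote translation by $e_i$. The vectors $\phi_{A,b}$ and $R_i^{Q/2}\phi_{A,b}$ have disjoint supports. The triangle inequality gives, in Euclidean norm,

$$\|\phi_{A,b}-R_i\phi_{A,b}\|\ge\tfrac2Q\|\phi_{A,b}\|.\tag{3}$$

*A two-point inequality.* Put $p=K/(K-1)$. We claim that for large $K$, whenever $\|v'\|=\|v\|$ and $\|v-v'\|\ge\frac2Q\|v\|$,

$$\|u+v\|^K+\|u+v'\|^K\le(2+\eta)\bigl(\|u\|^p+\|v\|^p\bigr)^{K-1}.\tag{4}$$

This is trivial if $u$ or $v$ is zero. Otherwise, scale so that $\|u\|=1-\beta$ and $\|v\|=\beta$, and use hats for unit directions. Then

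$$\|u+v\|^2=1-\beta(1-\beta)\|\hat u-\hat v\|^2,$$

and likewise for $v'$. One of $\hat v,\hat v'$ is at distance at least $1/Q$ from $\hat u$. So the left side of (4) is at most $1+e^{-K\beta(1-\beta)/(2Q^2)}$.

By weighted AM–GM, $((1-\beta)^p+\beta^p)^{K-1}\ge2^{-\mathrm H(\beta)}$. It therefore suffices that

$$2^{\mathrm H(\beta)}\bigl(1+e^{-K\beta(1-\beta)/(2Q^2)}\bigr)\le2+\eta.$$

Both factors are at most $2$. As $K\to\infty$, the first tends to $1$ uniformly when $\beta(1-\beta)\le K^{-1/2}$, and the second does so otherwise. This proves (4).

*Induction on $r$.* We claim that

$$\Phi(A):=\sum_b\|\phi_{A,b}\|^K\le(2+\eta)^r|A|^{K-1}.$$

This is immediate for $r=0$. Otherwise, split $A$ into $A_0,A_1\subseteq\{0,1\}^{r-1}$ according to the last coordinate, and suppose that coordinate lies in $J_i$. For $b=(b',b_r)$ we have, entrywise,

$$0\le\phi_{A,b}\le\phi_{A_0,b'}+R_i^{b_r}\phi_{A_1,b'}.$$

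Apply (3), (4) and Minkowski's inequality in $\ell_{K-1}$:

$$\Phi(A)\le(2+\eta)\sum_{b'}\bigl(\|\phi_{A_0,b'}\|^p+\|\phi_{A_1,b'}\|^p\bigr)^{K-1}\le(2+\eta)\Bigl(\Phi(A_0)^{\frac1{K-1}}+\Phi(A_1)^{\frac1{K-1}}\Bigr)^{K-1}.$$

The induction hypothesis now gives the claim. Finally, the sum in the lemma is at most $\sum_{b\in B}\|\phi_{A,b}\|$, which is at most $|B|^{1-1/K}\Phi(A)^{1/K}$ by Hölder's inequality. ∎

**Theorem 6.2 (Linear programs).** Fix $d\ge2$, $q\in\{1,2\}$ and $\varepsilon>0$. For arbitrarily large $N$, there is an order type with $k\le N^\varepsilon$ on which every exact linear program has size at least $N^{2d+1-\varepsilon}$.

*Proof.* Fix a small $\eta>0$ and a large even $Q$, and let $n\to\infty$. Put $\zeta=e^{2\pi\sqrt{-1}/Q}$ and $\delta=2\sin^2(\pi/Q)<1/4$.

*Step 1: a nonnegative matrix.* For fixed $b$, expand

$$\omega_i(a,b):=\zeta^{t_i(a,b)}=\prod_{j\in J_i:\ b_j=1}\Bigl(\frac{1+\zeta}2+\frac{1-\zeta}2(-1)^{a_j}\Bigr)$$

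in the Walsh basis. The squared moduli of the coefficients sum to $1$. Their distribution by degree is binomial, with at most $r$ trials and success probability $\delta/2$.

Let $\widetilde\omega_i$ keep the terms of degree at most $\delta r$. Parseval's identity and Chebyshev's inequality give $\mathbb E_a|\omega_i-\widetilde\omega_i|^2=o(1)$, uniformly in $b$. Define

$$G(a,b)=|\widetilde\omega_0+\widetilde\omega_1+\widetilde\omega_2|^2.$$

Each $\widetilde\omega_i$ has at most $2^{\mathrm H(\delta)r}$ terms. By Cauchy–Schwarz, $\|G\|_\infty\le9\cdot2^{\mathrm H(\delta)r}$, and $G$ differs from $|\omega_0+\omega_1+\omega_2|^2$ by $o(1)$ in mean.

*Step 2: its nonnegative rank.* For uniform $a$ and $b$, the vector $t(a,b)$ converges to the uniform distribution on $\mathbb Z_Q^3$. The untruncated expression equals $9$ at $t=0$ and $1$ at each $t=\frac Q2e_i$. Hence

$$\mathbb E[W(t)G]\to6/Q^3,\qquad\mathbb E[G]\to3.$$

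For $W'(a,b)=W(t(a,b))-Q^{-3}$, this gives $\langle W',G\rangle=(3Q^{-3}+o(1))\,4^r$.

By Lemma 6.1, a submatrix of $W'$ with positive sum has at most $Q^{3K}(2+\eta)^r$ entries. Each entry is at most $1$. Hyperplane separation yields

$$\operatorname{rank}_+G=\Omega_{Q,\eta}\!\left(\Bigl(\frac4{2+\eta}\Bigr)^r2^{-\mathrm H(\delta)r}\right).\tag{5}$$

*Step 3: embedding.* Each Walsh term of $G(\cdot,b)$ has degree at most $2\delta r$ and involves at most two of the sets $J_i$. Apply Theorem 4.3 with all scopes of size at most $2\delta r$, so that $m\le2^{\mathrm H(2\delta)r}$. For a small $\lambda>0$ and each $b$, there is $w_b$ near $0$ with $\Psi_{w_b}=\lambda G(\cdot,b)$.

Since $G\ge0$, exactness implies that the objective for $\mathcal X(w_b)$ is at least $\kappa(w_b)$ at every feasible point of the linear program. At the assignment of $T_a$, this inequality has slack $\lambda G(a,b)$. So the size of the program is at least $\operatorname{rank}_+G-1$.

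Meanwhile,

$$n\le\log_2N\le n+2\delta r+(d+1)\mathrm H(2\delta)r+O(1),\qquad\log_2k\le d\,\mathrm H(2\delta)r+O(1).$$

Since $r=(2d+1)n$, the theorem follows from (5) when $\eta$ is small enough and $Q$ is large enough. ∎

## 7 A faster algorithm outside both models

Alman and Vassilevska Williams [AV26] gave the first truly subcubic algorithm for min-plus multiplication with polynomially bounded integer entries. Saha and Ye [SY26, Theorem 1.3] give a deterministic algorithm that runs in time $O(b^{2.997})$ on $b\times b$ matrices. We batch recurrence (1) into such products, using a multidimensional version of Valiant's parsing recursion [Val75].

**Theorem 7.1 (Batched recurrence).** Suppose min-plus products of $b\times b$ matrices with polynomially bounded integer entries take time $O(b^\gamma)$, where $2<\gamma<3$. For fixed $d$ and integer coordinates of magnitude $N^{O(1)}$, an optimal valid tree can be found in time $O(N^{2d-2+\gamma})$. In particular, time $O(N^{2d+0.997})$ suffices.

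*Proof.* Pad the endpoint list on each axis to a common length $O(N)$ that is a power of two, by repeating $+\infty$. Initialize $F(B)$ to the leaf cost if $B$ has exactly one center, and to $\infty$ otherwise. Prefix sums over the endpoint grid, including one cost table per center, do this in time $O(N^{2d})$.

A *tile* of side $b$ is a tuple $(L_1,R_1,\dots,L_d,R_d)$ of dyadic index intervals of length $b$. It represents the boxes whose endpoints lie in those intervals. Starting with the full tile, process each tile as follows.

1. For each axis $i$, consider each half $T$ of the parent tile's two intervals on that axis. If $T$ lies above $L_i$ and below $R_i$, update all boxes in the tile using all splits at indices in $T$. For each such $T$, this takes $b^{2d-2}$ min-plus products of size $b$.
2. If $b>1$, process the $2^{2d}$ child tiles in increasing order of the key $\sum_i(\min R_i-\min L_i)$.

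A split with indices $l<t<l'$ is handled at the largest side for which these indices lie in three different dyadic intervals. Thus every split is considered.

Step 1 reads from tiles obtained by replacing $L_i$ or $R_i$ by $T$. Compare such a tile with the current one. At the first level where their ancestors differ, those ancestors are siblings, and the ancestor of the tile being read has the smaller key. By induction, all values read are already final.

There are $O((N/b)^{2d})$ tiles of side $b$. For $b\le N^{\gamma-2}$, naive multiplication costs $O(N^{2d}b)$ per level. For larger $b$, the entries are polynomial in $b$, with $\infty$ represented by a large integer, and a level costs $O(N^{2d}b^{\gamma-2})$. Summing the two geometric series gives the bound. Backtracking recovers the tree. ∎

## 8 Discussion and open problems

**What is settled.** Appendix F of [Kul26] asks whether stronger reachability conditions can improve the box program. For conditions determined by coordinate order, Corollary 5.3 limits the worst-case saving to a polylogarithmic factor. Theorems 5.2 and 6.2 show that neither new states for a pure dynamic program nor a linear formulation can lower the exponent.

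**Open problems.**

1. Can an unrestricted algorithm run in time $N^{2d-\Omega(1)}$? Theorem 7.1 still fills the whole table.
2. Does Theorem 5.2 hold for $k$-means with free centers? Copies of a center fix a median exactly, but fix a mean only approximately.
3. Can the polylogarithmic loss in Theorem 5.2 be removed?

## 9 Conclusion

In every fixed dimension $d\ge2$, the box recurrence has the best possible exponent, $2d+1$, among pure dynamic programs and exact linear programs for fixed-center explainable clustering. Improving it requires leaving both models, and fast min-plus multiplication does so on polynomially bounded integer inputs.
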